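# When is finite replica symmetry breaking exact? Random K-SAT and diluted even-spin glasses at positive temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random $K$-SAT with any $K\ge2$ and the diluted $\pm J$ $K$-spin model with even $K$, at any clause density and any positive temperature. Optimising over $r$ steps of replica symmetry breaking gives an upper bound $F_r$ on $F=\lim N^{-1}\mathbb E\ln Z_N$. We prove that, for every finite $r$, $F=F_r$ if and only if $F_{r+1}=F_r$. In particular, the optimal one-step solution is exact precisely when a second step fails to improve it. We also characterise the exact finite-step order parameters by the cavity equation and a family of complexity inequalities at each level. The proof passes through a spatially coupled model, in which these inequalities force the whole hierarchy to have a trivial tail.

## I. Introduction

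Finite-connectivity spin glasses are described by a hierarchy of functional order parameters. Monasson [1] identified the first step of replica symmetry breaking (RSB) with a probability distribution over field distributions, and Mézard and Parisi [2] developed its cavity formulation. Each number $r$ of steps gives a rigorous bound $F_r$ [3,4], and these bounds are now known to converge to the free energy as $r\to\infty$ [5,6]. Actual calculations use one or two steps, so one needs to know when to stop.

The usual test is to add one more step and see whether anything changes. For infinite-connectivity Ising models, convexity of the Parisi functional justifies this test [7]. Without convexity, the hierarchy could stall at a wrong value and resume only at a greater depth. Monasson's study of 3-SAT ends on a coincidence of this kind: his one-step solution has the same ground-state energy as a replica symmetric solution with finer fields, and both are wrong.

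Earlier work gives necessary conditions or treats special regimes. Local instabilities can disprove a one-step solution [8]. For paramagnetic solutions, the exact range of validity is known [9]. Cavity predictions have been established for large $K$ in [10,11]. Closest to the present work, Achlioptas and Vorobyev [12] obtain the satisfiability threshold for every $K\ge3$ by verifying an information inequality for warnings. Their inequality is a zero-temperature, one-level relative of condition (8) below.

This paper proves that the optimised hierarchy never stalls, for $K$-SAT and diluted even-spin models at positive temperature. The starting point is the consistency check made in [1]: a level whose Parisi parameter coincides with a neighbouring one does not change the free energy. Such a level can be inserted anywhere, and the derivative with respect to its parameter must then have a definite sign. We show that these sign conditions are also sufficient.

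Section II states the results and Section III derives the necessary conditions. Section IV studies their consequences on a spatially coupled tree, using the threshold saturation mechanism of coding theory [13]. The use of spatial coupling as a proof device comes from [14]. Section V converts the tree result into a lower bound on $F$. It combines planting [15] and neighbourhood counting [16] with a two-replica argument in the spirit of [17]. The Mézard–Parisi lower bound of [5,6] is not used.

## II. Order parameter and results

### A. The models

Fix $K\ge2$, $\alpha>0$ and $0<b<1$. A clause with signs $J\in\{\pm1\}^K$ has weight

$$\psi_J(\sigma_1,\dots,\sigma_K)=1-b\prod_{j=1}^K f(J_j\sigma_j).\tag{1}$$

Throughout the paper, we consider two cases.

- *Satisfiability:* $f(\sigma)=(1+\sigma)/2$, $b=1-e^{-\beta}$, and $K$ is arbitrary.
- *Diluted $K$-spin:* $f(\sigma)=\sigma$, $b=\tanh\beta$, and $K$ is even. The case $K=2$ is the Viana–Bray model.

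Draw $\mathrm{Poi}(\alpha N)$ clauses on $N$ spins, with independent uniform signs and indices. Let $Z_N$ be the sum over configurations of the product of their weights. We call $F=\lim N^{-1}\mathbb E\ln Z_N$ the free energy, omitting the factor $-1/\beta$. The letter $C$ denotes constants independent of $N$.

### B. The hierarchical functional

Fix $r\ge0$ and $0=m_0\le m_1\le\dots\le m_r\le m_{r+1}=1$. Let $M_{r+1}=\{\pm1\}$, and let $M_\ell$ be the compact space of probability measures on $M_{\ell+1}$. An *order parameter* is a probability measure $\zeta$ on $M_0$.

A *message* is a Markov chain $X=(X^0,\dots,X^{r+1})$ in which $X^0$ has law $\zeta$ and $X^{\ell+1}$ has conditional law $X^\ell$. We call $X^\ell$ its level $\ell$ and $X^{r+1}$ its spin. For $r=1$, $X^1$ encodes a field, $X^0$ is a field distribution, and $\zeta$ is the functional $\mathcal P[\rho]$ of [1].

Two elementary systems are built from independent messages and independent uniform signs.

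- A *clause* has $K$ input messages, and $\Psi=\psi_J(\text{their spins})$.
- A *site* has a uniform spin $\sigma$, counted as a level-$(r+1)$ variable, and $d\sim\mathrm{Poi}(\alpha K)$ clauses with $K-1$ input messages each. Here $\Psi=2\prod_{i\le d}\psi_{J_i}(\sigma,\text{input spins of clause }i)$.

The signs and $d$ form the *shape*. Let $\mathbb E_\ell$ denote expectation given the shape and the levels $\le\ell$, and set

$$\Phi_{r+1}=\ln\Psi,\qquad \Phi_{\ell-1}=\frac1{m_\ell}\ln\mathbb E_{\ell-1}e^{m_\ell\Phi_\ell}.\tag{2}$$

When $m_\ell=0$, the right side means $\mathbb E_{\ell-1}\Phi_\ell$. With superscripts $s$ and $c$ for site and clause, define

$$P(\zeta,m)=\mathbb E\Phi_0^s-(K-1)\alpha\,\mathbb E\Phi_0^c,\qquad F_r=\min_{\zeta,m}P(\zeta,m).\tag{3}$$

The minimum exists by continuity and compactness. Averaging $\zeta$ with its spin flip leaves $P$ unchanged, so a minimiser may be taken *symmetric*.

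If $m_\ell=m_{\ell+1}$, two consecutive averages merge and level $\ell$ can be removed. For $r=1$, these are the cases $m=0$ and $m=1$ of [1]. Conversely, a trivial level can always be added, so $F_{r+1}\le F_r$.

We quote one result about these models: **the limit $F$ exists, and $F\le F_r$ for every $r$.** The inequality is the interpolation bound [3,4]. See [5, Theorem 2.1 and Eq. (2.12)] for a statement that includes satisfiability with odd $K$.

Suppose now that the $m_\ell$ are distinct. Put

$$W_\ell=e^{m_\ell(\Phi_\ell-\Phi_{\ell-1})},\qquad W=W_1\cdots W_{r+1}.\tag{4}$$

Then $\mathbb E_{\ell-1}W_\ell=1$, $|\ln W^c|\le C$ and $|\ln W^s|\le Cd$. The law with density $W$ is called *tilted*.

A site has an *output* message, with spin $\sigma$. Its level $\ell$ is the tilted conditional law of its level $\ell+1$, given the shape and the input levels $\le\ell$. Under the tilted law, the output is a message with some symmetric order parameter $T\zeta$.

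If the output is fed into a further clause, the combined system is a site with one more clause, and

$$\Phi_\ell=\Phi_\ell^s+\Phi_\ell^c,\qquad W_\ell=W_\ell^sW_\ell^c.\tag{5}$$

This follows by downward induction in (2). Indeed, the factor $W_\ell^s$ gives level $\ell$ of the output its prescribed conditional law.

### C. Observations and complexity

An *observation at level $\ell$*, for $0\le\ell\le r+1$, is a random variable $Y$ coupled with a message $X$ so that:

- $Y$ determines $X^{<\ell}$;
- given $X^{\le\ell}$, $Y$ is independent of $X^{>\ell}$.

Thus $Y$ is a noisy view of $X^\ell$. The extreme cases are $Y_-=X^{<\ell}$ and $Y_+=X^{\le\ell}$.

Observe the inputs of a site or clause independently, and let $\mathcal Y$ consist of the shape and these observations. Consider the quantity

$$\frac1{m_\ell^2}\,\mathbb E\big[W\ln\mathbb E(W_\ell\mid\mathcal Y)\big]\quad(\ell\ge1),\qquad \frac12\,\mathbb E\big[\mathbb E(\Phi_0\mid\mathcal Y)^2\big]\quad(\ell=0).\tag{6}$$

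For a clause, denote it by $c(Y_1,\dots,Y_K)$. For a site whose inputs are all observed through copies of $Y$, denote it by $s(Y)$. Writing $Y^k$ for $k$ repeated arguments, define the *complexity*

$$\Sigma_\ell(Y)=(K-1)\alpha\,c(Y^K)-s(Y).\tag{7}$$

We call $(\zeta,m)$ *stable* if, for all observations $Y$ at the indicated levels,

$$\begin{aligned}\Sigma_\ell(Y)&\ge\Sigma_\ell(Y_-)=0&&(1\le\ell\le r+1),\\ \Sigma_\ell(Y)&\ge\Sigma_\ell(Y_+)&&(0\le\ell\le r).\end{aligned}\tag{8}$$

For $r=1$, $m_1^2\Sigma_1(Y_+)$ is the usual complexity of states. Conditions (8) say that it vanishes and that no coarsening or subdivision of the states has negative complexity. They also impose a variance inequality at level $0$.

### D. Statement of the results

Both theorems hold for the two models of Section II.A, for all $\alpha>0$, $0<b<1$ and $r\ge0$.

**Theorem 1.** *$F=F_r$ if and only if $F_{r+1}=F_r$.*

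**Theorem 2.** *Let $\zeta$ be symmetric and $0<m_1<\dots<m_r<1$. The following are equivalent:*

*(a) $P(\zeta,m)=F$;*

*(b) $P(\zeta,m)=F_{r+1}$;*

*(c) $T\zeta=\zeta$ and $(\zeta,m)$ is stable.*

Theorem 1 follows from Theorem 2. One direction is immediate from $F\le F_{r+1}\le F_r$. For the other, suppose $F_{r+1}=F_r$ and take the smallest $r'$ with $F_{r'}=F_r$. A symmetric minimiser at depth $r'$ has distinct parameters, since otherwise a level could be removed. It satisfies (b), and hence (a).

In Theorem 2, (a) implies (b) because $F\le F_{r+1}\le P(\zeta,m)$. We prove that (b) implies (c) in Section III, and that (c) implies (a) in Sections IV and V.

## III. Saddle-point and stability conditions

Assume (b).

### A. Variation of the order parameter

Since $F_{r+1}\le F_r$, the measure $\zeta$ minimises $P(\cdot,m)$. The following lemma is proved in Appendix A.

**Lemma 1.** *If the $m_\ell$ are distinct, every symmetric minimiser of $P(\cdot,m)$ satisfies $T\zeta=\zeta$.*

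### B. Splitting a level

Let $Y$ be an observation at level $\ell$. Reveal a message in the order

$$X^0,\dots,X^{\ell-1},\ Y,\ X^\ell,\dots,X^{r+1}.$$

Taking nested conditional laws along this filtration defines an order parameter with $r+1$ steps. Give the stage $Y$ the parameter $u$ and the stage $X^\ell$ the parameter $v$, leaving the other parameters unchanged. At $u=v=m_\ell$, the functional equals $P(\zeta,m)$.

The derivative of $m^{-1}\ln\mathbb Ee^{m\Phi}$ in $m$ is $m^{-2}\mathbb E[w\ln w]$, where $w=e^{m\Phi}/\mathbb Ee^{m\Phi}$. At $m=0$ it is $\frac12\operatorname{Var}\Phi$. Variations pass through (2) according to $\delta\Phi_{k-1}=\mathbb E_{k-1}[W_k\,\delta\Phi_k]$. Therefore, at $u=v=m_\ell$,

$$\partial_uP=-\Sigma_\ell(Y)\quad(\ell\ge1),\qquad \partial_vP=\Sigma_\ell(Y)-\Sigma_\ell(Y_+)\quad(\ell\le r).$$

We may lower $u$ when $\ell\ge1$ and raise $v$ when $\ell\le r$. By (b), neither change can decrease $P$. This proves (8), and hence (c).

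## IV. The spatially coupled tree

From now on, assume (c).

### A. Differentiation of the complexity

Fix a level $\ell$. Write $Y\preceq Y'$ if $Y$ can be simulated from $Y'$ and independent noise, and $Y\simeq Y'$ if this holds both ways.

A *mixture* draws an observation from a family, independently of $X$, and also reports which one was drawn. The functional $c$ is symmetric and multilinear with respect to mixtures. We extend it to their differences.

At a site, let each clause independently draw its $(K-1)$-tuple of observations from a mixture $\lambda$, and write $s(\lambda)$ for (6). Under the tilted law, $\mathcal Y$ is an observation of the output. We denote it by $T\lambda$.

**Lemma 2.** *(i) If $Y\preceq Y'$, and the tuples $\lambda\preceq\lambda'$ are ordered componentwise, then $c(Y'-Y,\lambda'-\lambda)\ge0$.*

*(ii) Under a variation of the mixture, $\delta s=\alpha K\,c(T\lambda,\delta\lambda)$.*

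*Proof.* (i) Let the finer observations include the coarser ones. For $\ell\ge1$, the expression is $m_\ell^{-2}$ times the tilted mutual information between $Y'$ and $\lambda'$, given $Y$, $\lambda$ and the signs. This uses the independence of the inputs before tilting. For $\ell=0$, it is half the squared norm of a double martingale increment of $\Phi_0$.

(ii) By Poisson differentiation, $\delta s$ is $\alpha K$ times the integral against $\delta\lambda$ of the value of (6) for a site with one added clause.

For $\ell\ge1$, (5) factors $\mathbb E(W_\ell\mid\mathcal Y)$ into the factor of the old site and that of a clause whose first input is observed through $T\lambda$. The first factor contributes a term independent of how the added clause is observed. This term drops out because $\delta\lambda$ has mass zero. The second contributes $c(T\lambda,\cdot)$.

For $\ell=0$, expand the square using (5). The square of the site term and the cross term drop out for the same reason. ∎

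Let $O$ be an *endpoint*: either $Y_-$ with $\ell\ge1$, or $Y_+$ with $\ell\le r$. Define

$$\begin{aligned}\tilde s(\lambda)&=s(\lambda)-s(O)-\alpha K\,c(O,\lambda-O^{K-1}),\\ \tilde c(Y)&=\alpha\big[(K-1)c(Y^K)-Kc(O,Y^{K-1})+c(O^K)\big].\end{aligned}$$

Both are bounded, and stability reads

$$\tilde c(Y)-\tilde s(Y^{K-1})=\Sigma_\ell(Y)-\Sigma_\ell(O)\ge0.\tag{9}$$

The next lemma is also proved in Appendix A.

**Lemma 3.** *If $\tilde c(Y)=0$, then $Y\simeq O$.*

### B. Threshold saturation

Fix $0<t<1$ and put $t(x)=t\mathbf 1_{x\ge0}$. For a measurable family of observations $(Y_x)_{x\in\mathbb R}$, form the mixtures

$$\hat Y_x=t(x)Y_x+(1-t(x))O,\qquad \bar Y_y=\int_y^{y+1}\hat Y_x\,dx,$$

$$\Lambda_y=\bar Y_y^{K-1},\qquad \lambda_x=\int_{x-1}^x\Lambda_y\,dy.$$

**Lemma 4.** *Suppose that $Y_x\simeq T\lambda_x$ for all $x$. Suppose also that $Y_x$ increases with $x$ if $O=Y_-$, and decreases if $O=Y_+$. Then $Y_x\simeq O$ for almost every $x\ge0$.*

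*Proof.* We have $\partial_y\bar Y_y=\hat Y_{y+1}-\hat Y_y$. By Lemma 2(i),

$$k(x,y)=\alpha K\,c(Y_x-O,\partial_y\Lambda_y)\,\mathbf 1_{y\le x\le y+1}\ge0.$$

This function vanishes for $y<-1$. Lemma 2(ii) and multilinearity give, respectively,

$$\frac{d}{dx}\tilde s(\lambda_x)=\int k(x,y)\,dy,\qquad \frac{d}{dy}\tilde c(\bar Y_y)=\alpha K\,c(\bar Y_y-O,\partial_y\Lambda_y)=\int t(x)k(x,y)\,dx.$$

On the support of $k$, $y\le z$ implies $x\le z+1$. Integrating, we get $\tilde c(\bar Y_z)\le t\,\tilde s(\lambda_{z+1})$.

Next, $\Lambda_z-\lambda_z$ is a positive combination of the derivatives $\partial_y\Lambda_y$. By Lemma 2, $\tilde s$ is therefore nondecreasing along the segment from $\lambda_z$ to $\Lambda_z$. Together with (9), this yields

$$0\le\tilde s(\lambda_z)\le\tilde s(\Lambda_z)\le\tilde c(\bar Y_z)\le t\,\tilde s(\lambda_{z+1}).\tag{10}$$

Since $\tilde s$ is bounded and $t<1$, iteration shows that every term vanishes. Lemma 3 gives $\bar Y_z\simeq O$ for all $z$, which implies the claim. ∎

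### C. The tree and its labels

Consider the tree in which each variable has $\mathrm{Poi}(\alpha K)$ child clauses, each with random signs and $K-1$ child variables. Put independent messages at depth $n$ and uniform spins above that depth. Give every variable above depth $n$ the output of its site, and tilt by the product of their weights $W^s$.

Because $T\zeta=\zeta$, these laws are consistent in $n$. They define messages $X_v$ on the infinite tree, with two properties.

**(P1)** The decorated tree is obtained by attaching independent copies of itself to a site and tilting by $W^s$. By iteration, the subtrees below a finite top part are independent up to a positive density. This density depends on them only through their root messages.

**(P2)** The shape and level $0$ are not tilted. Given the shape and the levels $\le\ell$ of all messages, the higher levels of the root message form the chain started from its level $\ell$.

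We now add geometry, independently of the messages. The root has position $x$. A child clause of a variable at $x'$ has a uniform position $y\in[x'-1,x']$, and its child variables have independent uniform positions in $[y,y+1]$. Each variable also receives a uniform mark in $[0,1]$. It is *open* if its mark is at most $t$ and its position is nonnegative.

Fix $L>1$. A clause is *intact* if all its child variables are open and have positions at most $L$. Otherwise it is *broken*. The *cluster* is the part of the tree reached from the root through intact clauses, with its positions and signs.

The *label* of a cluster variable consists of its spin and the list of its broken clauses. Each broken clause is recorded by its signs and its $K-1$ incoming messages.

**Proposition 1.** *For almost every $x\in[0,L]$:*

*(i) each message in the cluster is almost surely a function of the labelled cluster at and below its variable;*

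*(ii) the labels have a trivial tail given the cluster: an event determined, for every $n$, by the cluster and the labels at depth $\ge n$ is almost surely determined by the cluster.*

*Proof.* At level $\ell$, call *lower data* the shape, the relative positions, the marks, and the levels $<\ell$ of all messages in the tree.

(i) We use induction on $\ell\le r$, since spins already belong to the labels. Let $Y_x$ consist of the lower data and level $\ell$ of all non-open variables other than the root. By (P2), it is an observation of the root message.

Increasing $x$ opens more variables, so $Y_x$ decreases. By (P1), $Y_x\simeq T\lambda_x$ with $O=Y_+$. Lemma 4 shows that $Y_x$ determines level $\ell$ of the root message.

All non-open variables in question lie below broken clauses. By the induction hypothesis, this level is thus a function of the labelled cluster, the marks, and the data below broken clauses. By (P1), the last two are conditionally independent of the cluster messages given the labelled cluster, so they can be omitted. The same conclusion holds at the other cluster variables, again by (P1).

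(ii) Let $\mathcal T_n^\ell$ be generated by the cluster and by the full subtrees rooted at its depth-$n$ variables, retaining only levels $\le\ell$. Put $\mathcal T^\ell=\bigcap_n\mathcal T_n^\ell$. We show by induction that $\mathcal T^\ell$ is trivial given the cluster. The case $\ell=r+1$ implies (ii).

Consider first $\ell=0$. Given the cluster, attach to each of its variables its mark and the level-$0$ data below its broken clauses. These collections are independent by (P1) and (P2). By the proof of (i), those at depth $\ge n$ determine $\mathcal T_n^0$. Kolmogorov's zero–one law applies.

Now let $\ell\ge1$. Reveal the lower data, together with level $\ell$ in all subtrees rooted at depth-$n$ variables joined to the root through open variables. Let $Y_x$ represent the intersection of these $\sigma$-fields over $n$. It is an observation that increases with $x$.

Decreasing intersections commute with finite joins of independent $\sigma$-fields, up to null sets. This remains true after an equivalent change of measure. Hence (P1) gives $Y_x\simeq T\lambda_x$ with $O=Y_-$, and Lemma 4 gives $Y_x\simeq Y_-$.

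Apply this to the subtrees at the depth-$k$ cluster variables. Let $\mathcal U_k$ contain the levels $\le\ell$ outside these subtrees and at their roots. Under the product law in (P1), $\mathcal U_k$ is independent of the subtrees' observations $Y$, given the lower data. Restricted to levels $\le\ell$, the tilt depends only on $\mathcal U_k$ and the lower data, so it preserves this independence.

Thus $\mathcal T^\ell$ is conditionally independent of every $\mathcal U_k$. Letting $k\to\infty$, each event $E\in\mathcal T^\ell$ is almost surely a function of the lower data.

Finally, fix $n$. Given the cluster, (P1) makes the law equivalent to a product of an outer part, the subtrees defining $\mathcal T_n^\ell$, and an inner part. The event $E$ depends only on the outer part. It is also a function of the inner part and the lower data of the outer part. Fixing a typical inner part shows that $E\in\mathcal T_n^{\ell-1}$, up to a null set. Therefore $\mathcal T^\ell=\mathcal T^{\ell-1}$. ∎

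## V. Lower bound on the free energy

### A. From trees to random hypergraphs

Consider a reference hypergraph $G$ with $N$ vertices and $\mathrm{Poi}(aN)$ ordered $K$-edges, whose endpoints are independent and uniform. Vertices and edges carry independent uniform marks, in products of intervals and finite sets.

Each vertex also has a label in a finite alphabet. Its reference law $q(\cdot\mid x)$ is positive and continuous in the vertex mark $x$. For any other law of $G$ and the labelling $\tau$, write $D(G)$ and $D(G,\tau)$ for relative entropies with respect to the reference laws.

Let $\nu$ be a law on rooted labelled hypertrees. Suppose that its *base*, obtained by forgetting the labels, is the marked Poisson tree which is the local limit of $G$. We call $\nu$ *regular* if the following hold.

**(R1)** It has a density $g_*$ with respect to the law in which the root has a reference mark and label, and reference Poisson edges leading to independent $\nu$-subtrees. For an isolated root, $C^{-1}\le g_*\le C$.

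**(R2)** Attaching one more edge to the root multiplies $g_*$ by a function $g$ of the edge mark and the $K$ trees being joined. This function satisfies $C^{-1}\le g\le C$ and is invariant under permutations of the legs, which may also act on the mark.

Set

$$I(\nu)=\mathbb E_\nu\ln g_*-(K-1)a\,\mathbb E[g\ln g],\tag{11}$$

where the last expectation uses independent $\nu$-trees.

Coarsening the labels replaces $g_*$ and $g$ by conditional expectations and preserves (R2). We say that labelled hypergraphs *converge to $\nu$* if their empirical neighbourhood laws converge to $\nu$, and their edge densities to $a$, in probability.

**Proposition 2.** *Suppose that $\nu$ is regular and its labels have a trivial tail given the base. Along some sequence $N\to\infty$, there are random labelled hypergraphs with at most $(a+1)N$ edges which converge to $\nu$ and satisfy*

$$D(G)=o(N),\qquad D(G,\tau)\le NI(\nu)+o(N).$$

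The proof is in Appendix C. The labels need not form a Markov field, and in our application they generally do not.

### B. Energetic and entropic contributions

Give vertices uniform positions in $[0,L]$. Give edges uniform signs and a uniform position $y\in[-1,L]$, and take

$$a=\alpha t^{K-1}L^{K-1}(L+1).$$

An edge is *active* if all its vertices lie in $[y,y+1]$. In the local limit, the active component of a vertex has the law of the cluster of Section IV.C. The density of active edges is

$$\alpha'=\frac{\alpha t^{K-1}}L\int_{-1}^L\big|[y,y+1]\cap[0,L]\big|^K\,dy,$$

which tends to $\alpha$ as $t\to1$ and $L\to\infty$.

Label the active components independently as in Section IV.C. The reference label is a uniform spin and an untilted Poisson list of broken clauses. By Proposition 1(i), the weights $W^s$ and $W^c$ are functions of the labelled trees. By (P1) and (5), we have $g_*=W^s$, while $g=W^c$ on active edges and $g=1$ on the others.

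To obtain a finite alphabet, keep the spin and replace the list by its cell in a finite partition into sets of positive probability. The mean length of the list is continuous in $x$ and lies in $[\alpha K(1-t),\alpha K]$. Hence $q$ and the isolated-root density are continuous and positive, and the resulting law $\nu$ is regular.

Its tail is trivial by Proposition 1(ii) and the independence of the components. As the partition is refined, martingale convergence gives

$$I(\nu)\longrightarrow\mathbb E[W^s\ln W^s]-(K-1)\alpha'\,\mathbb E[W^c\ln W^c].\tag{12}$$

Let $Z(G)$ be the partition function with weights $\psi$ on active edges. Take the hypergraphs of Proposition 2, and apply the Gibbs variational inequality to the conditional law of the spins given $G$. Its mean relative entropy with respect to uniform spins is at most $D(G,\tau)$. Therefore

$$\liminf\frac1N\mathbb E\ln Z(G)\ge\ln2+\alpha'\,\mathbb E[W^c\ln\psi]-I(\nu).\tag{13}$$

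Because $D(G)=o(N)$, the comparison in Appendix B gives

$$\limsup\frac1N\mathbb E\ln Z(G)\le F+C\Big(1-t^{K-1}+\frac2L\Big),\tag{14}$$

where $C$ depends only on $\alpha$ and $b$. Refine the partition, then let $t\to1$ and $L\to\infty$. We obtain

$$F\ge\ln2+\alpha\,\mathbb E[W^c\ln\psi]+\sum_{\ell=1}^{r+1}S_\ell,\tag{15}$$

where $S_\ell=(K-1)\alpha\,\mathbb E[W^c\ln W_\ell^c]-\mathbb E[W^s\ln W_\ell^s]$.

### C. Recovery of the functional

Put

$$B_\ell=\mathbb E[W^s\Phi_\ell^s]-(K-1)\alpha\,\mathbb E[W^c\Phi_\ell^c].$$

Then $B_0=P(\zeta,m)$ and, by (4), $S_\ell=m_\ell(B_{\ell-1}-B_\ell)$.

For $1\le\ell\le r$, the two inequalities in (8) give $S_\ell=m_\ell^2\Sigma_\ell(Y_+)=0$. Thus $B_r=B_0$.

The Poisson addition formula, (5) and $T\zeta=\zeta$ give $\mathbb E[W^s\Phi_{r+1}^s]=\ln2+\alpha K\,\mathbb E[W^c\ln\psi]$. Hence

$$B_{r+1}=\ln2+\alpha\,\mathbb E[W^c\ln\psi].$$

The right side of (15) is therefore $B_{r+1}+S_{r+1}=B_r=P(\zeta,m)$. Together with the interpolation bound, this proves (a) and completes the proofs of Theorems 1 and 2. ∎

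## VI. Conclusion

For $K$-SAT and diluted even-spin models at positive temperature, the bounds $F_0\ge F_1\ge\cdots$ decrease strictly until they reach the exact free energy, if they ever do. A finite-step solution of the cavity equation that satisfies (8) is optimal against order parameters of every depth. Agreement at a wrong value, as found in [1] between two particular solutions, cannot occur between consecutive optimised bounds.

For satisfiability, the ground-state energy per variable lies between $-F/\beta$ and $(\ln2-F)/\beta$. Thus the equality $F_{r+1}=F_r$ at inverse temperature $\beta$ determines it to within $(\ln2)/\beta$. The theorems do not cover $\beta=\infty$ itself. Nor do they decide which values of $(\alpha,\beta)$ satisfy (8). They reduce that question to inequalities involving one site and one clause.

## Appendix A: Expansion of the clause term

Define families $\mathcal Q_\ell$ of continuous functions on $M_\ell$ as follows. Let $\mathcal Q_{r+1}=\{f\}$. Let $\mathcal Q_{\ell-1}$ consist of all nonempty finite products of functions $\mu\mapsto\mu(Q)$ with $Q\in\mathcal Q_\ell$.

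By induction and the Stone–Weierstrass theorem, $\mathcal Q_\ell$ and the constants span a dense subspace of $C(M_\ell)$. We have $|Q|\le1$, and $Q\ge0$ for satisfiability.

When the $m_\ell$ are distinct,

$$e^{m_\ell\Phi_\ell^c}=1-\sum_{Q\in\mathcal Q_\ell}\gamma_Q\prod_{j=1}^KQ(J_jX_j^\ell)\quad(\ell\ge1),\qquad \Phi_0^c=-\sum_{Q\in\mathcal Q_0}\gamma_Q\prod_{j=1}^KQ(J_jX_j^0).\tag{A1}$$

Here $J_j$ acts by spin flip. Every $\gamma_Q$ is strictly positive, and their sum is finite, and less than one when $\ell\ge1$. This follows from (1) and (2) by downward induction. The functions $1-(1-z)^\theta$, for $0<\theta<1$, and $-\ln(1-z)$ have strictly positive Taylor coefficients in every positive degree.

### 1. Proof of Lemma 1

Let $\Delta=T\zeta-\zeta$ and $\zeta_\epsilon=\zeta+\epsilon\Delta$. Poisson differentiation, (5) and (A1) give

$$\frac d{d\epsilon}P(\zeta_\epsilon,m)=-\alpha K(K-1)\sum_{Q\in\mathcal Q_0}\gamma_Q\,(T\zeta_\epsilon-\zeta_\epsilon)(Q)\,\Delta(Q)\,\zeta_\epsilon(Q)^{K-2}.$$

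At $\epsilon=0$, this derivative must be nonnegative, whereas every term of the sum is nonnegative. For $K=2$, it follows that $\Delta=0$.

For $K>2$, it follows that $\Delta(Q)=0$ whenever $\zeta(Q)\ne0$. Since $T$ is Lipschitz in total variation, the derivative is then

$$-\alpha K(K-1)\,\epsilon^{K-2}\Big[\sum_{Q:\,\zeta(Q)=0}\gamma_Q\Delta(Q)^K+O(\epsilon)\Big].$$

Each term of this sum is nonnegative in both models. Minimality forces them all to vanish, so $\Delta=0$. ∎

### 2. Proof of Lemma 3

Put $c_k=c(Y^k,O^{K-k})$. This sequence is convex by Lemma 2(i), and

$$\tilde c(Y)=\alpha\sum_{k=1}^K\big[(c_K-c_{K-1})-(c_k-c_{k-1})\big].$$

If $\tilde c(Y)=0$, the term $k=1$ vanishes:

$$c(Y-O,\,Y^{K-1}-O^{K-1})=0.\tag{A2}$$

Order $Y$ and $O$ as $Y^\flat\preceq Y^\sharp$, with the finer observation including the coarser. Let $\Gamma=\ln\mathbb E(e^{m_\ell\Phi_\ell^c}\mid J,Y_1^\sharp,\dots,Y_K^\sharp)$ if $\ell\ge1$. If $\ell=0$, in which case $O=Y_+$, let $\Gamma=\Phi_0^c$.

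By (A2) and the proof of Lemma 2(i), given the signs and the coarser observations, $\Gamma$ is a function of $Y_1^\sharp$ plus a function of the other $Y_j^\sharp$. On the other hand, (A1) gives

$$\Gamma=-\sum_u\gamma'_u\prod_j u(J_j,Y_j^\sharp),$$

with positive summable coefficients. Here $u$ ranges over products of the functions $\mathbb E[Q(JX^\ell)\mid J,Y^\sharp]$.

Write $\tilde u=u-\mathbb E(u\mid J,Y^\flat)$. Centring in both of the first two legs annihilates $\Gamma$, so

$$\sum_u\gamma'_u\,\tilde u(1)\,\tilde u(2)\prod_{j\ge3}u(j)=0.$$

Fix a function $v$ of the family. For satisfiability, multiply by $\tilde v(1)\tilde v(2)$ and average. For even $K$, multiply by $\prod_j\tilde v(j)$ and average. The results are, respectively,

$$\sum_u\gamma'_u(\mathbb E\tilde u\tilde v)^2(\mathbb Eu)^{K-2}=0,\qquad \sum_u\gamma'_u(\mathbb E\tilde u\tilde v)^K=0.$$

All terms are nonnegative, and the term $u=v$ forces $\tilde v=0$. In the first case we use that $v\ge0$, so $\mathbb Ev=0$ also implies $\tilde v=0$.

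Thus $X^\ell$ has the same conditional law given $Y^\sharp$ as given $Y^\flat$. This means $Y\simeq O$. ∎

## Appendix B: Comparison with the uncoupled model

We prove (14) by an interpolation of the kind used in [14]. Condition on the vertex positions, and let $n_y$ be the fraction of vertices in $[y,y+1]$. Then $\int n_y\,dy=1$.

Under the reference law, active clauses at $y$ have intensity $\alpha N(tL)^{K-1}n_y^K\,dy$ and choose their vertices uniformly in this window. Replace this intensity by $\alpha Nn_y\,dy$. The conditional mean of $N^{-1}\ln Z$ changes by at most

$$C\int\big|(tL)^{K-1}n_y^K-n_y\big|\,dy.$$

When the empirical law of the positions converges to the uniform law, this is asymptotically at most $C(1-t^{K-1}+2/L)$.

For any Gibbs average $\langle\cdot\rangle$, adding a clause at $y$ changes $\ln Z$ on average by

$$-\sum_{n\ge1}\frac{b^n}n\big\langle R_n(y)^K\big\rangle.$$

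Here $R_n(y)$ is the average of $\mathbb E_J\prod_{k\le n}f(J\sigma_i^k)$ over the vertices $i$ in the window, and the $\sigma^k$ are replicas. For an unrestricted clause, $R_n(y)$ is replaced by $\int n_yR_n(y)\,dy$.

The function $z^K$ is convex on the relevant range. By Jensen's inequality, linearly interpolating the clause intensity towards the unrestricted one can only increase the mean of $\ln Z$. This proves the bound (14) for $\Theta$, the reference conditional mean of $\ln Z$ given the positions.

One edge changes $\ln Z$ by a bounded amount. Poisson concentration therefore gives $\ln\mathbb E_{\rm ref}\,e^{\theta(\ln Z-\Theta)}\le C'\theta^2N$ for $0<\theta\le1$. Under any other law of $G$, the entropy inequality yields

$$\mathbb E(\ln Z-\Theta)\le C'\theta N+D(G)/\theta.$$

If $D(G)=o(N)$, we obtain (14) by letting $N\to\infty$ and then $\theta\to0$.

## Appendix C: Proof of Proposition 2

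### 1. Counting labelled hypergraphs

We first establish two facts for every regular $\nu$.

**(C1)** Every sequence converging to $\nu$ satisfies $\liminf D(G,\tau)/N\ge I(\nu)$.

**(C2)** Some sequence converging to $\nu$, with at most $(a+1)N$ edges, satisfies $\limsup D(G,\tau)/N\le I(\nu)$.

Fix $R$, and round all marks using the $R$th of a refining sequence of finite partitions into boxes. Define types $\vartheta_n$ of rooted trees recursively. The type $\vartheta_0$ is constant. The type $\vartheta_{n+1}$ is a fixed symbol if the root has more than $R$ child edges. Otherwise it records the root's rounded mark, its label, and the multiset of its incoming data. The incoming datum of an edge consists of its rounded mark, the index of the root's leg, and the types $\vartheta_n$ of the other subtrees.

Each $\vartheta_n$ is a function of $\vartheta_{n+1}$, and $\vartheta_R$ takes finitely many values. The same recursion assigns a type to every leg of a finite hypergraph.

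The *colour* $\kappa$ of an edge is its rounded mark together with the types $\vartheta_R$ of its legs. The *star* of a vertex is its rounded mark, its label, and all its incoming data, using $\vartheta_R$. A star determines the index and the colour of each of its legs.

Call a sequence of $N$ stars *balanced* if, for each $\kappa$, the number $n_\kappa$ of legs with colour $\kappa$ and index $j$ is independent of $j$. Every grouping of these legs into edges of their colours produces the prescribed stars, by induction on the depth of the types.

Let $\pi$ be the law of the root star under $\nu$, and $\pi_0$ its law under the comparison measure in (R1). Let $a_\kappa$ be $a$ times the probability of colour $\kappa$ for an edge joining independent $\nu$-trees. For a balanced sequence $(s_i)$,

$$\mathbb P_{\rm ref}\big(\text{stars}=(s_i)\big)=\prod_{i=1}^N\pi_0(s_i)\prod_\kappa\Big[e^{-Na_\kappa}\frac{(Na_\kappa)^{n_\kappa}}{n_\kappa!}\Big]^{-(K-1)}.\tag{C3}$$

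To see this, let $M=\sum_\kappa n_\kappa$, and let $d_{ij\kappa}$ be the leg multiplicities at vertex $i$. The number of compatible ordered edge lists is $M!\prod_\kappa(n_\kappa!)^{K-1}/\prod d_{ij\kappa}!$. Each has probability $e^{-aN}(aN^{1-K})^M/M!$ times the probabilities of its marks and labels. Comparison with the Poisson weights in $\pi_0$ gives (C3).

By (R2) and the Poisson addition formula, the mean of $d_{ij\kappa}$ under $\pi$ is $\bar a_\kappa=a\,\mathbb E[g\mathbf 1_\kappa]$, independently of $j$. Also $\sum_\kappa\bar a_\kappa=a$. Set

$$I_R=D(\pi\,\|\,\pi_0)-(K-1)\sum_\kappa\bar a_\kappa\ln\frac{\bar a_\kappa}{a_\kappa}.$$

The densities in this formula are conditional expectations of $g_*$ and $g$. Since $|\ln g_*|\le C(1+\text{degree})$, martingale convergence gives $I_R\to I(\nu)$.

Let $E_N(R,\epsilon)$ be the event that the empirical star law and the vector $(n_\kappa/N)$ are within $\epsilon$ of $\pi$ and $(\bar a_\kappa)$ in $\ell^1$. By (C3), Sanov's bound and Stirling's formula,

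$$\limsup_N N^{-1}\ln\mathbb P_{\rm ref}(E_N)\le-I_R+o_\epsilon(1).$$

For a sequence converging to $\nu$, the event $E_N$ has probability tending to one. Indeed, local convergence bounds each colour density from below, and their sum converges. Data processing now gives (C1).

For the reverse estimate, sample independent stars from $\pi$. Their imbalance is a centred lattice random walk in finite dimension, with exponential moments. By the local limit theorem, it vanishes with probability $e^{-o(N)}$ along multiples of its period.

Deviations of the empirical star law, the leg counts, and the average of $\ln(\pi/\pi_0)$ have exponentially small probability. A change of measure in (C3) therefore gives

$$N^{-1}\ln\mathbb P_{\rm ref}(E_N)\ge-I_R-o_\epsilon(1)$$

for arbitrarily large $N$. Condition the reference law on $E_N$, and take a diagonal sequence with $R\to\infty$ and $\epsilon\to0$. This proves (C2).

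### 2. The entropy of one label

We next arrange that, for a uniform vertex $o$,

$$\liminf H(\tau_o\mid G,o,\tau_{-o})\ge H_\nu(\tau_o\mid\text{base},\tau_{-o}),\tag{C4}$$

while retaining (C2). Here $H$ is Shannon entropy and $\tau_{-o}$ denotes all other labels.

Let $h$ be the mean relative entropy, with respect to $q$, of the root label given everything else under $\nu$. Since $\mathbb E\ln q(\tau_o\mid x_o)$ converges, (C4) says that the corresponding finite-graph quantity has upper limit at most $h$.

Retain each label independently with probability $p$, and replace the others by an erasure symbol. For $0<p<1$ this gives a regular law $\nu_p$, with the correspondingly erased reference. Write $I(p)=I(\nu_p)$. Martingale convergence gives $I(p)\to I(\nu)$ as $p\to1$.

We claim that, for every $\epsilon>0$, there are $1-\epsilon\le p<p'<1$ with

$$I(p')-I(p)\le(h+\epsilon)(p'-p).\tag{C5}$$

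Couple the erasures monotonically. Regard the erased tree $A^p$ as an observation of the full tree, and put $\Delta=A^{p'}-A^p$. Lemma 2 holds for the functionals

$$c(Y_1,\dots,Y_K)=\mathbb E\big[g\ln\mathbb E(g\mid\mathcal Y)\big],\qquad s=\mathbb E\big[g_*\ln\mathbb E(g_*\mid\mathcal Y)\big],$$

with the same proof and (R2) in place of (5).

First refine the subtrees along the mixture $Y_u=(1-u)A^p+uA^{p'}$, keeping the root label at parameter $p$. The derivative of $s-(K-1)a\,c$ is

$$aK(K-1)\,c(T_u-Y_u,\Delta,Y_u^{K-2}),$$

where $T_u$ is the resulting observation of the whole tree. Both $T_u$ and $Y_u$ lie between $A^p$ and $A^{p'}$. Refining the root label afterwards costs at most $(p'-p)h$. Hence

$$I(p')-I(p)\le(p'-p)h+aK(K-1)\max c(\Delta,\Delta,Y_3,\dots,Y_K),\tag{C6}$$

where the maximum is over $Y_j\in\{A^p,A^{p'}\}$.

Let $g_{00},g_{10},g_{01},g_{11}$ be the conditional expectations of $g$ with its first two legs observed at $p$ (index $0$) or $p'$ (index $1$). Put

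$$\delta_1g=g_{10}-g_{00},\quad\delta_2g=g_{01}-g_{00},\quad\delta_{12}g=g_{11}-g_{10}-g_{01}+g_{00}.$$

The value of $c$ in (C6) is the relative entropy between the densities $g_{11}$ and $g_{10}g_{01}/g_{00}$. Bounding it by their $\chi^2$ divergence gives

$$c(\Delta,\Delta,\dots)\le C\,\mathbb E\big[(\delta_{12}g)^2+(\delta_1g)^2(\delta_2g)^2\big].\tag{C7}$$

Choose $g^\circ$ with $0\le g^\circ\le C$ and $\|g-g^\circ\|_2^2\le\eta$, depending on each argument through a finite partition. Divide $[1-\epsilon,1-\epsilon/2]$ into $n$ equal intervals.

On interval $j$, let $\chi_j$ be the sum of the absolute increments of the conditional probabilities of the cells, for one tree. Independence of the legs bounds (C7) by

$$C\rho_j+C_\eta(\mathbb E\chi_j^2)^2.$$

Here $\rho_j$ is the sum of the squared norms of the martingale increments of $g-g^\circ$ in leg 1 and in leg 2, with all other arguments fully revealed. Orthogonality gives $\sum_j\rho_j\le2\eta$ and $\sum_j\mathbb E\chi_j^2\le C_\eta$.

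For some $j$, the bound is therefore at most $6C\eta/n+C'_\eta/n^2$. Taking $\eta$ small and then $n$ large proves (C5).

Now take a sequence $(G,\tau')$ supplied by (C2) for $\nu_{p'}$. Let $S$ contain each vertex independently with probability $u$, and put $\phi(u)=\mathbb E_SD(G,\tau'_S)$. Applying (C1) to $\nu_p$ gives

$$\phi(1)-\phi(p/p')\le N[I(p')-I(p)]+o(N).$$

By (C5), some $u\in[p/p',1]$ satisfies $\phi'(u)\le N(h+\epsilon)+o(N)$. By the chain rule, $\phi'(u)$ is the sum over $v$ of the mean relative entropy of $\tau'_v$ given $G$ and $\tau'_{S\setminus\{v\}}$.

Keep the unerased labels in $S$, and draw all other labels afresh from $q$. By data processing, the total relative entropy is at most $NI(p')+o(N)$, and the average conditional relative entropy of one label is at most $h+\epsilon+o(1)$. At each fixed radius, the local law is within $o_\epsilon(1)$ of $\nu$.

A diagonal sequence with $\epsilon\to0$ satisfies both (C2) and (C4).

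### 3. Two replicas

For this sequence, let $\tau'$ now be an independent copy of $\tau$ given $G$. Choose independent uniform vertices $o$ and $o'$. Pass to a subsequence along which their labelled neighbourhoods converge jointly. In the limit, let $B$ be the base at $o$, and let $\Xi$ contain $\tau'$ around $o$ and all data around $o'$.

Each finite part of $(B,\tau_{-o},\Xi)$ is, with probability tending to one, a function of $(G,o,o',\tau_{-o},\tau')$. Thus (C4) gives

$$H(\tau_o\mid B,\tau_{-o},\Xi)\ge H(\tau_o\mid B,\tau_{-o}).$$

It follows that $\tau_o$ is independent of $\Xi$ given $B$ and the other labels. Local limits are invariant under re-rooting, in the sense of the mass transport principle. The same conditional independence therefore holds at every vertex of $B$.

All single-label conditional probabilities under $\nu$ are positive. Consequently, for bounded $\varphi$, the function $\mathbb E[\varphi(\Xi)\mid B,\tau]$ is almost surely unchanged by altering finitely many labels. Tail triviality makes it a function of $B$. Hence $\tau$ is independent of $\Xi$ given $B$, and the same holds with the replicas exchanged.

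Moreover, $B$ is independent of the data around $o'$, because the empirical law of the base has a deterministic limit. The two labelled neighbourhoods are thus independent. Each has the law $\nu^{(2)}$ of two conditionally independent $\nu$-labellings of one base. By a variance computation, $(G,\tau,\tau')$ converges to $\nu^{(2)}$.

The law $\nu^{(2)}$ is regular, with densities $g_*(\tau)g_*(\tau')$ and $g(\tau)g(\tau')$. Both $g_*$ and $g$ have conditional mean one given the base, so $I(\nu^{(2)})=2I(\nu)$. The chain rule, (C1) and (C2) finally give

$$D(G)=2D(G,\tau)-D(G,\tau,\tau')\le2NI(\nu)-2NI(\nu)+o(N)=o(N).$$

This proves Proposition 2. ∎
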